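# The minimax exponent of causal offset transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offset method estimates a conditional average treatment effect (CATE) in a small target study by correcting a fit from a large source study. It is known to be consistent, but the best accuracy that such a transfer can reach has not been determined. We find the minimax exponent when the propensity score, the baseline outcome and the CATE are all unknown and each changes by a Hölder offset. The covariate densities are only bounded above and below, and the source may be any amount larger than the target. Polynomially more source data can bring no gain in the exponent, an optimal estimator may match quadruples of units, and a vanishing covariate shift can cost a power of the sample size.

**Keywords:** causal inference, transfer learning, offset method, minimax rate, matching

## 1 Introduction

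Observational data are often scarce in the population where a treatment is to be used and plentiful in a related one. Jocteur, Maume-Deschamps and Ribereau (2026) approach this situation with the offset method: they fit the source, learn a correction on the target, and train a causal forest on the corrected outcomes. They prove $L^1$ consistency, provided that the correction is estimated consistently. This leaves open the question that motivates transfer: how much can $n$ source units improve on $m$ target units?

For regression, the answer is a source error plus an offset error, and the latter depends on $m$ alone. Confounding changes this. Source units also help to remove confounding *within the target*, and how much they help depends on how the two samples interleave.

This paper makes three contributions.

- We determine the minimax $L^1$ risk for the target CATE up to a factor $n^{\epsilon}$, for all $m\le n$ and with six smoothness indices (Theorem 2).
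- We attain it with an offset algorithm based on three matching configurations. Two of them can match a source–target pair with other such pairs.
- We prove the lower bound through a closure principle: the likelihood changes that a prior can imitate are closed under local products (Lemma 4).

Section 2 reviews earlier work. Section 3 gives the model and the basic matching step. Section 4 contains the algorithm and the theorem, Section 5 works out examples, and Section 6 discusses limitations. The priors for the lower bound are constructed in the Appendix.

## 2 Some background

### 2.1 The causal framework

A unit consists of covariates $X\in[0,1]^d$, a binary treatment $W$ and an outcome $Y=Y(W)$. We assume unconfoundedness in each domain $e\in\{s,t\}$ (source and target), and write
$$\operatorname{logit}\Pr(W=1\mid X=x)=\lambda_1^e(x),\qquad \mathbb E[Y\mid X=x,W=w]=\lambda_2^e(x)+w\,\tau^e(x).$$
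Thus $\tau^e$ is the CATE, and $k\in\{1,2\}$ indexes the two nuisance functions $\lambda_k^e$.

### 2.2 Minimax rates for one sample

Gao and Han (2020) analysed matching that discards poor pairs. Kennedy et al. (2024) found the pointwise minimax rate under conditions on the covariate density, and Liu and Neykov (2026) studied global losses.

The closest results concern densities that are only bounded above and below. Aronow and Lopatto (2026) found the exponent for variance estimation, and Hou and Li (2026) found it for the CATE at a point. From these papers we take the interpolation-corrected pair difference and the local estimating equation. Our source estimator is essentially that of Hou and Li. From Aronow and Lopatto we also take the ideas of randomizing the design density on sparse cells, isolating a unit by a cardinal polynomial, and absorbing normalizing constants into the prior.

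### 2.3 Transfer learning

The offset method is due to Wang, Huang and Schneider (2014). Regression rates are given by Du et al. (2017), Cai and Pu (2024), and Lin and Reimherr (2024). For treatment effects, Künzel et al. (2018) transfer neural networks, and Kim et al. (2025) study kernel methods under covariate shift. Shirota (2026) finds three regimes for an *average* effect with a smooth offset, in one dimension, with known design density and known propensities. Those regimes come from weak overlap. Ours occur under strict overlap and come from the unknown nuisance functions.

## 3 The offset approach

### 3.1 Presentation

The offsets are $\lambda_k^o=\lambda_k^t-\lambda_k^s$ and $\tau^o=\tau^t-\tau^s$. Let $\mathcal H(t)$ be the Hölder ball of order $t$ on $[0,1]^d$, with a fixed radius $L>0$. Distances are in the sup norm.

**Assumption 1.** We observe independent i.i.d. samples of $n$ source units and $m\le n$ target units, such that:

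- $|Y|\le1$, and both covariate densities take values in $[1/2,2]$;
- $\lambda_k^s\in\mathcal H(\alpha_k)$ and $\lambda_k^o\in\mathcal H(\beta_k)$, with $0<\alpha_k\le\beta_k$, for $k=1,2$;
- $\tau^s\in\mathcal H(\gamma_s)$ and $\tau^o\in\mathcal H(\gamma_o)$, with $\gamma_s,\gamma_o>0$.

We allow $\beta_k=\infty$, meaning $\lambda_k^o=0$. The case $\beta_1=\infty$ describes a shared treatment policy, and $\beta_1=\alpha_1$ describes unrelated policies. Put $a_k=\alpha_k\wedge1$ and $b_k=\beta_k\wedge1$. The minimax risk over this model is
$$\mathcal R(n,m)=\inf_{\hat\tau}\sup\ \mathbb E\int_{[0,1]^d}|\hat\tau-\tau^t|.$$

### 3.2 Reading an offset from matched units

Let $Z_j=Y_j-W_j\tau^e(X_j)$, where $e$ is the domain of unit $j$. The unknown effects in these residuals will be fitted in Section 4. In this subsection, means are conditional on the covariates.

**Definition 1.** A *reading* of a number $\ell$ with error $\varepsilon$ uses a bounded number of units.

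- For $k=2$, it is a combination $\sum c_jZ_j$ with mean $\ell+O(\varepsilon)$. The $c_j$ are bounded and depend only on the covariates.
- For $k=1$, it is a pair $(O_1,O_0)$ of bounded functions of covariates and treatments. Their means are bounded below by a positive constant and have ratio $\exp(\ell+O(\varepsilon))$.

One unit reads $\lambda_k^e(X_j)$ exactly, through $Z_j$ or $(W_j,1-W_j)$. Readings on disjoint units can be added and subtracted. For $k=1$, addition multiplies the pairs coordinatewise, and negation swaps the coordinates.

Fix a polynomial degree larger than all the finite smoothness indices. Choose small closed cubes in $[0,1/2]^d$ around a unisolvent set for that degree, so that interpolation at one point from each cube is uniformly stable. A *cloud of radius $R\le1$ at $x$* consists of three groups of units. Each group has one unit in each of these cubes, after they are scaled by $R$, translated by $x$, and reflected about $x$ to lie in $[0,1]^d$.

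**Lemma 1.** Let $\lambda\in\mathcal H(t)$. Suppose that $\lambda$ is read with error $\varepsilon$ at every point of a cloud of radius $R$ at $x$, from disjoint sets of units, and that $R^t+\varepsilon$ is small. Then one can read $\lambda(x)$ with error $R^t+\varepsilon$. For $|x-x'|\le\rho\le R$, one can instead read $\lambda(x)-\lambda(x')$ with error $(R^t+\varepsilon)(\rho/R)^{t\wedge1}$.

*Proof.* Let $f=\lambda$ if $k=2$, and $f=e^\lambda/(1+e^\lambda)$ if $k=1$. Let $L_j$ be the Lagrange polynomials of one group, and let $f_j=f(X_j)+O(\varepsilon)$. Subtracting the Taylor polynomial of $f$ at $x$ shows that $\sum L_jf_j$ equals $f+O(R^t+\varepsilon)$ at $x$ and at $x'$. It also gives
$$\sum_j\{L_j(x)-L_j(x')\}f_j=f(x)-f(x')+O\big(\rho^t+(R^t+\varepsilon)\rho/R\big).$$
This settles $k=2$.

For $k=1$, put $O^j=O_1^j+O_0^j$ and $f_j=\mathbb EO_1^j/\mathbb EO^j$. By independence, $\sum c_jf_j=\mathbb EI/\mathbb EJ$, where
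$$I=\sum_jc_jO_1^j\prod_{i\ne j}O^i,\qquad J=\prod_iO^i.$$
If $(I,J)$ approximates $f(x)$ in this way, then $(I,J-I)$ reads $\lambda(x)$.

For the increment, use the three groups to obtain pairs $(I,J)$, $(I',J')$ and $(I'',J'')$ for $f(x)-f(x')$, $1-f(x)$ and $f(x')$. Since
$$e^{\lambda(x)-\lambda(x')}=1+\frac{f(x)-f(x')}{(1-f(x))f(x')},$$
the required reading is $(JI'I''+IJ'J'',\,JI'I'')$. The errors in the denominator are multiplied by $|f(x)-f(x')|\lesssim\rho^{t\wedge1}$, so they are within the stated bound. ∎

A *block of level $p\in(0,1]$* consists of:

- a target unit at some point $x$, called its *head*;
- a source *twin* within $(p/n)^{1/d}$ of $x$;
- for each $k$, a source cloud of radius $n^{-1/d}$ at $x$.

From the head's reading, subtract the twin's reading and the increment of $\lambda_k^s$ between them. By Lemma 1, the block reads $\lambda_k^o(x)$ with error $n^{-\alpha_k/d}p^{a_k/d}$.

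A *target cloud of level $p$* is a cloud of radius $(mp)^{-1/d}$ whose points are heads of blocks of level $p$. Lowering $p$ makes its readings more accurate but spreads them further apart.

## 4 Causal adaptation

### 4.1 Overview

Balancing those two effects leads to the quantities
$$S_k=n^{-\alpha_k/d},\qquad m_k=\min\big\{m,\ (m^{a_k}n^{\alpha_k})^{1/(a_k+\beta_k)}\big\},\qquad B_k=m_k^{-\beta_k/d},\qquad p_k^*=m_k/m.$$
For tolerances $T_1,T_2>0$ on the two nuisance functions, set
$$p_k=\min\{1,(T_k/S_k)^{d/a_k}\},\qquad q_k=\frac{(T_k/B_k)^{d/b_k}}{p_k^*},\qquad p=p_1\wedge p_2,\qquad q=q_1\wedge q_2.$$
When $\beta_k=\infty$, set $B_k=0$ and $q_k=\infty$. For finite $\beta_k$, direct substitution gives three facts.

- At $T_k=B_k$ we have $p_k=p_k^*=1/q_k$. Hence $p_kq_k<1$ exactly when $T_k<B_k$.
- If $p_k^*=1$, then $S_k\le B_k$.
- If $p_k^*<1$, then $B_k<S_k$, and $q_k\ge p_k$ for every $T_k$.

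Define
$$P(T_1,T_2)=\max\Big\{\min\Big(\frac{mp}{n},q\Big),\quad p\prod_{k=1}^2\min(1,p_kq_k),\quad p\min(1,pq)\Big\}.\tag{4.1}$$
The three terms are the frequencies, per target unit, of the following configurations. Each has a *root* block with head $x$, and each produces a reading of zero with error $T_k$, for $k=1$ and for $k=2$. For an index with $\beta_k=\infty$, the target cloud is omitted and the offset is taken to be zero.

**(I) A close target pair.** Take root and partner blocks of level 1, with heads $x,x'$ within $\rho$, where $m\rho^d=\min(mp/n,q)$. For each $k$, add a target cloud of level 1 at $x$. From $\lambda_k^t(x)-\lambda_k^t(x')$, subtract the increments of $\lambda_k^s$ and $\lambda_k^o$. The error is of order
$$S_kp^{a_k/d}+(m^{-\beta_k/d}+S_k)(m\rho^d)^{b_k/d}\lesssim T_k.$$
For the second term, use $m\rho^d\le q_k$ if $p_k^*=1$, and $m\rho^d\le p$ otherwise.

**(II) Separate partners.** Take a root block of level $p$. For each $k$, add a target cloud at $x$ of level $p_k\vee p_k^*$.

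- If $T_k\ge B_k$, subtract the cloud's reading of $\lambda_k^o(x)$ from the root's. The error is $O(S_kp_k^{a_k/d}+B_k)=O(T_k)$.
- If $T_k<B_k$, add a partner block of level $p_k$ with head within $(q_k/m)^{1/d}$ of $x$. From the root's reading, subtract the partner's reading and the increment given by the cloud. The blocks have error $O(T_k)$, and the increment has error $B_k(p_k^*q_k)^{b_k/d}=T_k$.

**(III) A shared partner.** If $T_k<B_k$ for both $k$, proceed as in (II) with a single partner block, of level $p$ and within $(q/m)^{1/d}$. In the other cases the third term of (4.1) is at most the second, so (III) is not needed.

For the source alone we use configuration **(0)**: a root source unit, a source partner within $(p/n)^{1/d}$, and one source cloud of radius $n^{-1/d}$ for each $k$. The difference of the two units, minus the increment, reads zero with error $T_k$.

In every configuration, let $U=O_1-O_0$ come from the reading for $k=1$, and let $V=\sum c_jZ_j$ be the reading for $k=2$. Put $g_s=2+d/\gamma_s$ and $g_o=2+d/\gamma_o$, and define
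$$\Delta_s=\inf_{T_1,T_2}\big\{T_1T_2+(np)^{-1/g_s}\big\},\qquad \Delta_o=\inf_{T_1,T_2}\big\{T_1T_2+(mP(T_1,T_2))^{-1/g_o}\big\}.\tag{4.2}$$

A *local fit* at $x_*$, with parameters $(N,\gamma)$, works as follows. Put $h=N^{-1/(2\gamma+d)}$. Let $\varphi(x)$ list the monomials in $(x-x_*)/h$ of degree less than $\gamma$. Split the data into folds, one for each role in the configuration, each holding a fixed fraction of its sample. A tuple with one unit per fold is *admissible* if it forms the configuration and its root $X_0$ is within $h$ of $x_*$.

Replace the effect being fitted by $\varphi^\top\vartheta$ in the residuals, and solve the linear system
$$\sum_{\text{admissible tuples}}\varphi(X_0)\,U\,V(\vartheta)=0.\tag{4.3}$$
Return $\varphi(x_*)^\top\hat\vartheta$, clipped to $[-L,L]$. Return 0 instead if $N$ is below a fixed large constant, or if the matrix of the system has a singular value below $c_0Nh^d$, for a fixed small $c_0>0$.

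> **Algorithm 1: matched offset algorithm**
>
> In each fit, use tolerances that attain the corresponding infimum in (4.2) within a factor 2.
>
> 1. On half of the source sample, compute the function $\hat\tau^s$ by local fits with configuration (0) and $(N,\gamma)=(np,\gamma_s)$.
> 2. On the remaining data, replace $\tau^s$ by $\hat\tau^s$ and $\tau^t$ by $\hat\tau^s+\tau^o$ in all residuals.
> 3. Compute $\hat\tau^o$ by local fits with the configuration that attains (4.1) and $(N,\gamma)=(mP,\gamma_o)$.
>
> Output: $\hat\tau^t=\hat\tau^s+\hat\tau^o$.

### 4.2 Convergence result

**Theorem 2.** Under Assumption 1, there is a constant $C$, and for every $\epsilon>0$ a constant $c_\epsilon>0$, such that for all $1\le m\le n$,
$$c_\epsilon\,n^{-\epsilon}(\Delta_s+\Delta_o)\ \le\ \mathcal R(n,m)\ \le\ C(\Delta_s+\Delta_o).$$
Algorithm 1 satisfies $\sup_x\mathbb E|\hat\tau^t(x)-\tau^t(x)|\le C(\Delta_s+\Delta_o)$. The lower bound already holds with binary outcomes and with both covariate densities equal to $1+O(1/\log n)$.

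**Remark 1.** With $\alpha=\alpha_1+\alpha_2$ and $a=a_1+a_2$, we have $\Delta_s\asymp n^{-1/g_s}+n^{-(\alpha+a)/(d+ag_s)}$. This is the one-sample rate of Hou and Li (2026). The new term is $\Delta_o$. For $n=m^\kappa$, its exponent is the value of a piecewise linear problem in two variables.

*Proof of the upper bound.* Consider Step 3, with $\gamma=\gamma_o$. We may assume that $N$ is large, since otherwise clipping gives the bound. Lowering $T_k$ to $S_k\vee B_k$ leaves $P$ unchanged, so the tolerances may be taken small. Since $P\le p$, all radii are at most $N^{-1/d}=o(h)$.

*Counting.* A block of level $p'$ with head in a region of volume $v$ has an expected number of realizations of order $mp'v$. This is of order 1 for each point of a target cloud. It is at most of order 1 for each partner. Multiplying these factors shows that the roots of admissible tuples have intensity of order $N$, uniformly over the window.

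Given an admissible tuple, the expected number of admissible tuples that share a unit with it is $O(1)$. To see this, note that the shared unit has the same role in both tuples. It confines its block to a region of volume $O(1/n)$, which leaves $O(1)$ choices for that block. If this block is not the root, it confines the root to a volume $v$ with $mp'v\lesssim1$, where $p'$ is its level. The root's level is at most $p'$, so the root has $O(1)$ choices too. Every other block then has $O(1)$ choices.

Disjoint tuples are independent. Hence any sum of bounded terms over admissible tuples has variance $O(Nh^d)$.

*The matrix.* The matrix of (4.3) is the sum over tuples of $\varphi(X_0)U\sum_{j\text{ target}}c_jW_j\varphi(X_j)^\top$. Given the covariates,
$$\mathbb E[UW_j]=\operatorname{Cov}(U,W_j)+O(T_1).$$
The only target units that enter both $U$ and $V$ are the root head, with $c_j=1$, and a shared partner head, with $c_j=-1$. The root contributes the factors $(W_j,1-W_j)$ to $(O_1,O_0)$, so its covariance is at least a positive constant. The partner contributes $(1-W_j,W_j)$, so its covariance is negative.

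Each summand therefore has conditional mean $c\,\varphi(X_0)\varphi(X_0)^\top+o(1)$, with $c$ bounded below. The expected matrix has singular values at least $2c_0Nh^d$. By Chebyshev's inequality, the singular value test fails with probability $O(1/(Nh^d))$.

*The error.* With the true effects inserted, the mean of $V$ given covariates and treatments does not depend on the treatments. Thus the mean of $UV$ given the covariates is $O(T_1T_2)$. Replacing $\tau^o$ by its Taylor polynomial changes $V$ by $O(h^\gamma)$. The estimate $\hat\tau^s$ is independent of the tuples and enters with bounded coefficients. Therefore
$$\mathbb E|\hat\tau^o(x_*)-\tau^o(x_*)|\lesssim T_1T_2+h^\gamma+(Nh^d)^{-1/2}+\sup_x\mathbb E|\hat\tau^s(x)-\tau^s(x)|.$$
The first three terms are $O(\Delta_o)$. The same argument applies to Step 1, where a whole tuple lies in a region of volume $O(1/n)$ and nothing is plugged in. It bounds the last term by $O(\Delta_s)$. ∎

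For the lower bound we need some notation. The *design* is the list $(x_l,w_l)_{l\le n+m}$. An *action* is a function $A=(A_0,A_1,\dots,A_{n+m})$ of the design, with norm $|A|=\sum_i|A_i|$. It is *scalar* if only $A_0$ is nonzero. We identify a scalar action with the number $A_0$, so it can multiply any action. For outcomes $y\in\{\pm1\}^{n+m}$, put
$$\Lambda(A)=e^{A_0}\prod_l(1+y_l\bar A_l),$$
where $\bar A_l$ is $A_l$ clipped to $[-1/2,1/2]$. The function $\log\Lambda$ is 2-Lipschitz. Let $E_l^1$ be the scalar $w_l$, and let $E_l^2$ be the unit vector in coordinate $l$.

A *perturbation* is a tuple $\omega=(\ell^s,\ell^t,\lambda_1^s,\lambda_1^o,\lambda_2^s,\lambda_2^o)$ of functions on $[0,1]^d$. Its norm is the largest of the sup norms of $\ell^s,\ell^t$ and the four Hölder norms of Assumption 1. Its action is
$$[\omega]=\sum_l\big\{\ell^e(x_l)+\lambda_1^e(x_l)E_l^1+\lambda_2^e(x_l)E_l^2\big\},$$
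where $e$ is the domain of $l$.

Give $(X,W)$ a density proportional to $\exp(\ell^e(x)+w\lambda_1^e(x))$, and give $Y\in\{\pm1\}$ the mean $\lambda_2^e+w\tau^e$. When $\omega$ and the effects have small norm, Assumption 1 holds and the likelihood is
$$z(\omega)^{-1}\Lambda\Big([\omega]+\sum_l\tau^e(x_l)E_l^1E_l^2\Big).\tag{4.4}$$
The normalizing constant $z(\omega)$ does not depend on the effects.

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Given a set $\mathcal S$ of designs, write $A\approx A'$ for two random actions if
$$\log\mathbb E\Lambda(A+v)-\log\mathbb E\Lambda(A'+v)$$
is negligible, uniformly over designs in $\mathcal S$, outcomes $y$ and vectors $v$. The design is held fixed in these expectations.

The next result says that a prior can imitate a treatment effect on all but a few *exposed* units. It is proved in the Appendix.

**Proposition 3.** Fix a small $\eta>0$. Let $0<\delta\le1$, and let $h\le1$ be dyadic with $mh^d\gtrsim1$. For each dyadic cube $Q$ of side $h$, let $\chi_Q$ be a polynomial of bounded degree on $Q$, bounded by 1, and zero elsewhere. For large $n$ there exist:

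- a set $\mathcal S$ of designs;
- a design-dependent set $\mathcal E$ of target units, empty outside $\mathcal S$;
- random perturbations $\omega_\theta$ of norm at most $1/\log n$, indexed by $\theta$ with $\max_Q|\theta_Q|\le n^{-\eta}$.

They satisfy
$$[\omega_\theta]\approx[\omega_0]+\delta\sum_Q\theta_Q\sum_{l\text{ target},\ l\notin\mathcal E}\chi_Q(x_l)E_l^1E_l^2.\tag{4.5}$$
Uniformly over covariate densities bounded by 2, we have $\Pr(\mathcal S)\to1$ and
$$\Pr(l\in\mathcal E\mid x_l)\le n^{C\eta}\Big\{\sup_{T_1T_2\le4\delta}P(T_1,T_2)+\frac1{mh^d}\Big\},\tag{4.6}$$
with $C$ independent of $\eta$. The statement also holds with all units in place of target units, $nh^d$ in place of $mh^d$, and $p$ in place of $P$.

*Proof of the lower bound.* Bounded $n$ is handled by comparing two constant effects, so let $n$ be large. We have $m^{-1/g_o}\le\Delta_o\le2$. Let $h$ be the largest dyadic number with $h^{\gamma_o}\le\Delta_o/2$, and put $\delta=h^{\gamma_o}/4$. Then $mh^d\gtrsim1$. By (4.2), $T_1T_2\le4\delta$ implies $mP\le(\Delta_o/2)^{-g_o}$.

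Let $\chi_Q$ be $\prod_i\{x_i(1-x_i)\}^{\lceil\gamma_o\rceil+1}$, rescaled to $Q$. For a vector of signs $\sigma$, take $\tau^s=0$ and
$$\tau^o=\tau_\sigma=n^{-\epsilon}\delta\sum_Q\sigma_Q\chi_Q\ \in\mathcal H(\gamma_o).$$
Apply Proposition 3 with $\eta\le\epsilon$ and $C\eta\le\epsilon$. We compare two laws for the data.

- Under $\mathbb P_\sigma$, draw $\omega$ from the law of $\omega_{-n^{-\epsilon}\sigma}$ reweighted by $z(\omega)$, and then draw the data from (4.4). This is a mixture of laws in the model.
- Under $\mathbb Q_\sigma$, draw $\omega$ from the law of $\omega_0$ reweighted by $z(\omega)$, and then draw the design. Draw the outcomes with the effect $\tau_\sigma$ applied only to the units of $\mathcal E$.

By (4.5), the unnormalized densities of these laws agree within a factor $1+o(1)$ on $\mathcal S$. Both laws give $\mathcal S$ probability $1-o(1)$. Their total variation distance is therefore $o(1)$, uniformly in $\sigma$.

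Under $\mathbb Q_\sigma$, the joint law of $\omega$ and the design does not depend on $\sigma$. If $\sigma$ and $\sigma'$ differ in one cube, conditioning on both and using (4.6) gives
$$\mathrm{KL}(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\lesssim n^{-2\epsilon}\delta^2\,n^{C\eta}\big(h^d\Delta_o^{-g_o}+1\big)\lesssim n^{-\epsilon}.$$
So $\mathbb P_\sigma$ and $\mathbb P_{\sigma'}$ are within $1/2$ in total variation. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\sigma$ then misses at least a quarter of the signs in expectation, for some $\sigma$. Rounding $\hat\tau$ to the nearer sign in $L^1(Q)$ yields $\mathcal R(n,m)\gtrsim n^{-\epsilon}\Delta_o$.

For $\Delta_s$, take $\tau^o=0$ and $\tau^s=\tau_\sigma$. Repeat the argument with $(\Delta_s,\gamma_s)$ and the last sentence of Proposition 3. ∎

## 5 Examples

Throughout this section $n=m^\kappa$, with $\kappa\ge1$ fixed.

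### 5.1 When confounding costs nothing

A randomized target study with a known source has rate $m^{-1/g_o}$. The term $\Delta_o$ has this exponent **if and only if**
$$\min(\kappa\alpha_1,\beta_1)+\min(\kappa\alpha_2,\beta_2)\ \ge\ \frac{d\gamma_o}{2\gamma_o+d}.$$
Indeed, the choice $T_k=S_k\vee B_k=m^{-\min(\kappa\alpha_k,\beta_k)/d}$ gives $P=1$. Making either tolerance polynomially smaller makes $P\le p_k\wedge q_k$ polynomially small.

### 5.2 A plateau, then quadruples

Let $\alpha_k=\alpha<\beta_k=\beta\le1$ for both $k$, and let $g_s=g_o=g$. Put $u=d/(2\alpha)$ and $v=d/(2\beta)$, and suppose $v>g$. Here $P$ depends only on the smaller tolerance, so we take $T_1=T_2=\sqrt\delta$. Then
$$mP=\max\big\{\min(m^2/n,\ m^2\delta^u),\ \ \min(m,\ mn\delta^u,\ m^2\delta^v,\ m^2n^2\delta^{2u+v})\big\}.$$
Solving $mP=\delta^{-g}$ gives $\Delta_o$, which dominates $\Delta_s\asymp n^{-2/(g+u)}$. We obtain $\mathcal R(n,m)=m^{-\mathsf e+o(1)}$, with $\mathsf e$ as follows.

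| Range of $\kappa$ | Exponent $\mathsf e$ | Attained by |
|---|---|---|
| $1\le\kappa\le\frac{u+v}{u+g}$ | $\frac2{g+u}$ | the target sample alone |
| $\frac{u+v}{u+g}\le\kappa\le\frac{2u}{g+v}$ | $\frac{2(1+\kappa)}{g+2u+v}$ | quadruples |
| $\kappa\ge\frac{2u}{g+v}$ | $\frac2{g+v}$ | quadruples, with no further gain from the source |

For $d=\gamma_s=\gamma_o=10$, $\alpha=1/4$ and $\beta=1/2$, the exponent rises from $2/23$ to $2/13$. It does not move until $n=m^{30/23}$, although the nuisance offsets are smoother than the source functions. In regression, the gain would start as soon as $\kappa>1$.

Since $\alpha,\beta\le1$, the clouds can be dropped. A quadruple is then two target units $1,2$ with source twins $1',2'$, and its contrasts are
$$V=(Z_1-Z_{1'})-(Z_2-Z_{2'}),$$
$$U=W_1(1-W_{1'})(1-W_2)W_{2'}-(1-W_1)W_{1'}W_2(1-W_{2'}).$$

### 5.3 The cost of covariate shift

Jocteur et al. (2026) assume equal covariate laws and suggest matching the laws when they differ. At the level of rates, no such preprocessing can always succeed.

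Take a shared policy, $\beta_1=\infty$, together with
$$d=10,\quad\alpha_1=\tfrac1{10},\quad\alpha_2=\gamma_s=1,\quad\beta_2=2,\quad\gamma_o=10,\quad\kappa=4.$$
Then $\Delta_s\asymp m^{-1/3}$. The first term of (4.1) is at most $m^{-3}$ and plays no role. The other two are at most $p_1^{1/10}q_2\le m^{12/5}(T_1T_2)^{10}$, with equality when $T_1=S_1$ and $S_2\le T_2\le B_2$. Hence
$$\mathcal R(n,m)=m^{-17/65+o(1)},$$
even when the density ratio is $1+O(1/\log n)$.

If the two densities are exactly equal, the faster rate $m^{-1/3}$ is attainable. Form $n/4$ i.i.d. units, each taken from the target with probability $m/n$ and from the source otherwise. The samples suffice except with probability $e^{-cm}$. Give each unit the outcome
$$(n/m)\,\mathbf 1\{\text{target}\}\,\big(Y-\lambda_2^s(X)-W\tau^s(X)\big).$$
The domain is now independent of $(X,W)$. This outcome therefore has regression $\lambda_2^o+W\tau^o$ and conditional second moment $O(n/m)$.

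The analysis of configuration (0), with $p=1$ and bandwidth $h$, gives an error of order $n^{-(\alpha_1+\beta_2)/d}+h^{10}+(mh^d)^{-1/2}$. This is $O(m^{-1/3})$ for $h=m^{-1/30}$. Replacing the source regressions by local averages over unused source units adds $O(n^{-1/12})=O(m^{-1/3})$.

## 6 Discussion

Theorem 2 gives the benchmark for any causal offset method, including those based on forests. The accuracy of the offset step is governed by the number of target units at which confounding can be removed to a given tolerance. Three configurations account for essentially all of them.

The result has limits. It identifies the exponent and leaves a subpolynomial gap. Algorithm 1 uses the smoothness indices, and we have not studied it numerically. Finally, the lower bound relies on rough densities. Additional structure, such as equal covariate laws or the independent coordinates assumed in forest theory, may allow faster rates, as Section 5.3 shows for equal laws.

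## Appendix A. Proof of Proposition 3

"Polylog" means at most $(\log n)^C$. Constants may depend on $\eta$, except for $C$ in the factors $n^{C\eta}$. They are uniform over cubes and scales, because every construction below has bounded depth. Cubes and scales are dyadic.

### A.1 Sparse designs

For $x\ne x'$, let $\rho(x,x')$ be the smallest scale at which their cubes coincide or touch. Then $\rho/2\le|x-x'|\le2\rho$. Write $\rho_{lj}=\rho(x_l,x_j)$. For a set $J$ of units, put
$$D_l(J,R)=\prod_{j\in J\setminus\{l\}}\min(1,\rho_{lj}/R).$$
Let $r$ be $n^{-\eta-1/d}$ rounded down to a dyadic number, and put $u_l=D_l(\text{all units},r)^d$. The other units with $\rho_{lj}\le r$ are the *witnesses* of $l$.

The *levels* $\xi$ are 1 and the numbers $n^{-i\eta}\ge1/(mh^d)$ with $i\in\mathbb N$. There are boundedly many of them. Put
$$J_\xi=\{j\text{ target}:u_j\le\xi\},$$
and let $R_\xi$ be $n^{-\eta}(m\xi)^{-1/d}$ rounded down. Then $J_1$ is the whole target sample, and $r\le R_\xi\le h$ for large $n$.

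Let $\mathcal S$ be the set of designs in which:

- all $\rho_{lj}$ with $l\ne j$ are at least $n^{-3}$;
- each cube of side $r$ holds at most $M$ units;
- for each level $\xi$, each cube of side $R_\xi$ holds at most $M$ units of $J_\xi$.

We use the following *witness count* repeatedly. Given $x_l$, the expected number of lists of distinct units at prescribed distances $\rho_1,\dots,\rho_i\le r$, with $i$ bounded, is at most
$$C\prod_j n\rho_j^d\le C\prod_j(\rho_j/r)^d.$$
There are polylog many choices of distances above $n^{-3}$. Hence the expected number of possible witness lists giving $u_l\le u$ is at most polylog times $u$.

For a large constant $M$, we have $\Pr(\mathcal S)\to1$. Indeed, take $M_0$ large. With probability $1-o(1)$, all $\rho_{lj}\ge n^{-3}$ and no ball of radius $4r$ around a unit holds more than $M_0$ units. If a cube of side $R_\xi$ then holds more than $M=M_0^2$ units of $J_\xi$, some $M_0$ of them are pairwise more than $4r$ apart. These have disjoint witnesses, so the event has probability at most $(\text{polylog}\cdot mR_\xi^d\xi)^{M_0}$. Since $mR_\xi^d\xi\le n^{-\eta d}$, a union bound over cubes finishes the argument.

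From now on, all bounds and identities for actions are understood on $\mathcal S$.

### A.2 Free families

A family $(A^i)_{i\in I}$ of polynomially many actions is *free* if the following holds for every $b>0$. There are a radius $\varkappa\ge1/\text{polylog}$ and random perturbations $\omega_\theta$, for $\theta\in[-\varkappa,\varkappa]^I$, of norm at most $(\log n)^{-b}$, such that uniformly in $\theta$,
$$[\omega_\theta]\approx[\omega_0]+\sum_i\theta_iA^i.$$
The perturbations do not depend on the design, although the actions do.

**Lemma 4.**

1. A union of polylog many free families is free. If $(A^i)$ is free and $\max_i\sum_j|c_{ji}|$ is polylog, for deterministic $c_{ji}$, then $(\sum_ic_{ji}A^i)_j$ is free. Negligible changes preserve freeness.
2. Let $(A^i)$ and $(A'^i)$ be free, with polylog norms, and let every $A^i$ be scalar. Then $(A^iA'^i)$ is free.

*Proof.* For unions, add independent perturbations. This preserves $\approx$, because that relation is uniform in $v$. Linear combinations only reparametrize $\theta$. Negligible changes are absorbed by the Lipschitz bound on $\log\Lambda$.

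For part 2, let $\omega_{\zeta,\zeta'}$ realize the union of the two families, with radius $\varkappa\le1$. Let $K\ge1$ bound their norms, and put $\varsigma=\varkappa/(K\log n)$. Draw independent centered Gaussian pairs $(\zeta_i,\zeta_i')$ with variances $\varsigma^2$ and covariances $\theta_i\in[-\varsigma^2,\varsigma^2]$. Write $G=\sum_i(\zeta_iA^i+\zeta_i'A'^i)$.

The variable $\zeta_i$ enters $\Lambda(v+G)$ only through the factor $e^{\zeta_iA^i}$. Tilting by this factor shifts the mean of $\zeta_i'$ by $\theta_iA^i$. Therefore, exactly,
$$\mathbb E_\theta\Lambda(v+G)=\mathbb E_0\Lambda\Big(v+G+\sum_i\theta_iA^iA'^i\Big).\tag{A.1}$$

Now condition all the Gaussian coordinates to lie in $[-\varkappa,\varkappa]$. This changes each side of (A.1) by a negligible relative amount, uniformly in $v$. To check this, fix all pairs but one. The integrand varies by a factor at most $\exp\{2K(|\zeta_i|+|\zeta_i'|)\}$ from its value at $\zeta_i=\zeta_i'=0$. Since $K\varsigma\le1$ and $\varkappa/\varsigma\ge\log n$, the share of the integral where this pair leaves the box is $O(e^{-c\log^2n})$. A union bound over $i$ gives the claim.

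Define $\omega_\theta$ as $\omega_{\zeta,\zeta'}$ with these conditioned Gaussians. The freeness of the union, applied on both sides of (A.1), gives the required relation with radius $\varsigma^2$. ∎

To iterate this lemma, let $\mathcal P_R$ be the class of functions that are polynomials of polylog degree and polylog sup norm on each cube of side $R$. Write $Q(x)$ for the cube of side $R$ containing $x$.

- A *mark of scale $R$* is a list of actions $(F_l)$ of polylog norm such that $\big(\sum_{x_l\in Q}f(x_l)F_l\big)_Q$ is free for every $f\in\mathcal P_R$.
- A *field of scale $R$* is, up to a negligible error, a sum $\Gamma(x)=\sum_if_i(x)A^{i,Q(x)}$ of polylog many terms. Here $f_i\in\mathcal P_R$, and each $(A^{i,Q})_Q$ is free with polylog norms.

The indicator of either domain is a mark at every scale, because $\ell^s$ and $\ell^t$ are arbitrary small bounded functions. Part 1 of Lemma 4 shows that a mark remains a mark at larger scales, and that polylog many marks can be added. Part 2 gives the following rule.

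> **Product rule.** Let $F$ be a mark and $\Gamma$ a field, both of scale $R$, with at least one of them scalar. If $F$ has boundedly many nonzero entries in each cube of side $R$, then $(F_l\Gamma(x_l))$ is a mark of scale $R$.

Indeed, $\sum_{x_l\in Q}f(x_l)F_l\Gamma(x_l)=\sum_i\big(\sum_{x_l\in Q}(ff_i)(x_l)F_l\big)A^{i,Q}$, up to a negligible error.

### A.3 Isolating one unit

Put $K_k(\xi)=\frac12r^{\alpha_k}\xi^{a_k/d}$ for $\xi<1$, and $K_k(1)=\infty$. For each $k$ we consider the following *layers* $(J,R_J,t,K)$:

- the base layer $(\text{all units},\,r,\,\alpha_k,\,\infty)$;
- if $\beta_k<\infty$, the layer $(J_\xi,\,R_\xi,\,\beta_k,\,K_k(\xi))$ for each level $\xi$.

Layers with $\xi<1$ are *thin*. The *allowed scales* of a layer are $R\in[n^{-3}/2,R_J]$, with $R\ge r$ if it is thin. A layer is *available* to $l$ if $l\in J$ and, when it is thin, $l$ has no target witness. Define
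$$\Phi_l^k=\max\ \min(K,R^t)\,D_l(J,R),$$
where the maximum is over available layers and allowed scales. Let $\phi_l^k$ be the same maximum for the base layer alone. These numbers measure how far nuisance function $k$ can move at $l$ while staying fixed at all other units.

For every available layer and allowed scale,
$$\Phi_l^k\ge\tfrac12\min(K,R^t)\,D_l(J,R)^{t\wedge1}.\tag{A.2}$$
This is immediate if $t\ge1$ or $D_l(J,R)=1$. Otherwise use the allowed scale $R'=\frac12\min_{j\in J\setminus\{l\}}\rho_{lj}$, for which $D_l(J,R')=1$ and $R'\ge RD_l(J,R)/2$.

The same argument gives $\phi_l^k\ge\frac12r^{\alpha_k}u_l^{a_k/d}$. In particular,
$$\phi_l^k>K_k(\xi)\quad\text{for every target unit }l\notin J_\xi.\tag{A.3}$$

**Lemma 5.** The list $\delta\,\mathbf 1\{\phi_l^1\phi_l^2\ge\delta\}E_l^1E_l^2$ is a mark of scale $r$. The list $\delta\,\mathbf 1\{l\text{ target},\ \Phi_l^1\Phi_l^2\ge\delta\}E_l^1E_l^2$ is a mark of scale $h$.

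*Proof.* **Step 1: two kinds of fields.** Let $\psi_Q$ be a rescaling of a fixed, sufficiently smooth spline. It equals 1 on $Q$, is polynomial on each neighbouring cube of the same side, and vanishes beyond them. Put
$$z_j(x)=\rho(x,x_j)\,\frac{x-x_j}{\|x-x_j\|_2^2},$$
which is a bounded vector. For a layer and a bounded multi-index $\nu$, define
$$C_{R,\nu}(x)=\sum_{j\in J:\ \rho(x,x_j)=R}z_j(x)^\nu,\qquad \Gamma_{R,\nu}(x)=\min(K,R^t)\sum_{j\in J}\psi_{Q(x)}(x_j)\Big(\frac{x_j-x}R\Big)^\nu E_j^k.$$

If $R\le R_J$ and $\mathbf 1_J$ is a mark of scale $R/2$, then $C_{R,\nu}$ is a scalar field of scale $R/2$. Indeed, the condition $\rho(x,x')=R$ depends only on the two cubes of side $R/2$. On such a pair of cubes, $s=\|x-x'\|_2^2/(4dR^2)$ lies in $[1/(16d),1]$. Truncating $1/s=\sum_i(1-s)^i$ after $\log^2n$ terms makes the summand a polynomial, with negligible error. Expand it in the Chebyshev basis in $x$. The coefficients are bounded polynomials in $x_j$, so their sums over $j$ are free. They are bounded on $\mathcal S$.

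For layers that are not thin, $\Gamma_{R,\nu}$ is a field of scale $R$. To see this, expand it in powers of $(x-c_Q)/R$, where $c_Q$ is the centre of $Q$. The coefficients have the form $\sum_{j\in J}f_Q(x_j)E_j^k$. The functions $f_Q$ have bounded $\mathcal H(t)$ norm and bounded overlap. These families are therefore realized directly, by perturbing $\lambda_k^s$ for the base layer and $\lambda_k^o$ for $J_1$.

**Step 2: a cardinal identity.** For $l\in J$,
$$D_l(J,R)E_l^k=\sum_{i\in J}\psi_{Q(x_l)}(x_i)E_i^k\prod_{j\in J\setminus\{l\}:\ \rho_{lj}\le R}\Big\{\frac{\rho_{lj}}R+\Big\langle z_j(x_l),\frac{x_i-x_l}R\Big\rangle\Big\}.\tag{A.4}$$
For $i\ne l$, either the cutoff or the factor with $j=i$ vanishes, which proves the identity.

Fix the number of units of $J$ in each *shell* $\{j:\rho_{lj}=R'\}$ with $R'\le R$. By Newton's identities, the product over a shell is a polynomial in $(x_i-x_l)/R$ and the power sums $C_{R',\nu}(x_l)$. So (A.4), multiplied by $\min(K,R^t)$, is a polynomial in the $C$'s and $\Gamma$'s that is linear in the $\Gamma$'s. Its degree and coefficients are bounded.

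The indicator that the shell counts take the prescribed values is also a polynomial of bounded degree in the $C_{R',0}(x_l)$, with polylog many terms. It suffices to test the boundedly many nonzero counts and the total count, and each of these is an integer in $[0,3^dM]$.

**Step 3: scales up to $r$.** The *fine type* of $l$ records its domain, together with the numbers of units and of target units in each shell up to $r$. There are polylog many fine types. The fine type determines $u_l$, the $\phi_l^k$ and the available layers.

Start from a domain indicator and multiply by boundedly many fields of scale at most $r$, at most one of them nonscalar. Applying the product rule in increasing order of scale gives a mark of scale $r$. By Step 2, any bounded function of the fine type, multiplied by $1$, by $\phi_l^kE_l^k$ or by $\phi_l^1\phi_l^2E_l^1E_l^2$, is therefore a mark of scale $r$. This proves the first assertion.

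Together with (A.3), it also shows that for $\xi<1$ the two lists
$$\mathbf 1\{l\in J_\xi\}\qquad\text{and}\qquad K_k(\xi)\,\mathbf 1\{l\in J_1\setminus J_\xi\}E_l^k\tag{A.5}$$
are marks of scale $r$.

**Step 4: thin layers.** The first mark in (A.5) makes $C_{R,\nu}$ a field for $R\ge2r$. Smaller shells are empty whenever the layer is available. For $\Gamma_{R,\nu}$ with $R\ge r$, write each coefficient as
$$\sum_{j\in J_\xi}f_Q(x_j)E_j^k=\sum_{j\in J_1}f_Q(x_j)E_j^k-\sum_{j\in J_1\setminus J_\xi}f_Q(x_j)E_j^k.$$
The first family is realized by $\lambda_k^o$. The second is free by (A.5), because $f_Q/K_k(\xi)$ is bounded and piecewise polynomial. Their difference has boundedly many terms on $\mathcal S$. Thus $\Gamma_{R,\nu}$ is a field for thin layers too.

**Step 5: conclusion.** Refine the fine type of a target unit by recording its shell counts in every available layer. There are still polylog many types. Each determines $\Phi_l^1$, $\Phi_l^2$ and their maximizers.

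By Step 2, $\mathbf 1\{\text{type}\}\Phi_l^1\Phi_l^2E_l^1E_l^2$ is a sum of polylog many terms. Each term is the indicator of the fine type times boundedly many fields, exactly one of them nonscalar.

In each term, first combine that indicator with the fields of scale at most $r$, as in Step 3. The resulting mark vanishes outside $J_\xi$, where $\xi$ is the smallest available level. It therefore has at most $M$ nonzero entries per cube at every scale up to $R_\xi$. The remaining fields have scales at most $R_\xi$, so the product rule applies to them in increasing order.

Finally, multiply by $\delta/(\Phi_l^1\Phi_l^2)$, and sum over the types for which this factor is at most 1. ∎

On $\mathcal S$, let $\mathcal E=\{l\text{ target}:\Phi_l^1\Phi_l^2<\delta\}$. Lemma 5, with $f=\sum_Q\chi_Q$, gives (4.5).

### A.4 Counting exposed units

Write $\lessapprox$ for an inequality up to a factor $n^{C\eta}$. Probabilities are conditional on $x_l$. Rounding each $\Phi_l^k$ up to a dyadic number $T_k$ leaves polylog many possibilities. So (4.6) follows from the next lemma.

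**Lemma 6.** For a target unit $l$, the event $\mathcal B=\mathcal S\cap\{\Phi_l^1\le T_1,\ \Phi_l^2\le T_2\}$ satisfies $\Pr(\mathcal B)\lessapprox P(T_1,T_2)+1/(mh^d)$.

*Proof.* On $\mathcal B$, the base layer forces $u_l\lessapprox p$. The witness count gives $\Pr(\mathcal B)\lessapprox p$. We may therefore assume $p\ge1/(mh^d)$.

If $T_k<B_k$, let $\xi_k\le\xi_k^*$ be the smallest levels at which $K_k$ exceeds $T_k$ and $B_k$, respectively. Put $\bar R_k=R_{\xi_k^*}$. The definitions give
$$p_k\le\xi_k\lessapprox p_k,\qquad p_k^*\le\xi_k^*\lessapprox p_k^*,\qquad m\bar R_k^d\xi_k^*\le1,\qquad \bar R_k^{\beta_k}\le B_k\lessapprox\bar R_k^{\beta_k}.$$
Call $k$ *active* if $T_k<B_k$ and $T_k<\bar R_k^{\beta_k}$. An inactive index has $1\lessapprox p_kq_k$.

For active $k$, (A.3) shows that $l\in J_{\xi_k}$ on $\mathcal B$. Put
$$\mathcal N_k=\{j\in J_{\xi_k^*}\setminus\{l\}:\rho_{lj}\le\bar R_k\},$$
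and let $\mathcal N$ be the union of these sets over active $k$. If the layers $\xi_k^*$ and $\xi_k$ are available, then on $\mathcal B$,
$$\prod_{j\in\mathcal N_k}(\rho_{lj}/\bar R_k)^d\lessapprox p_k^*q_k,\qquad \mathcal N_k\cap J_{\xi_k}\ne\emptyset.\tag{A.6}$$
The first claim is (A.2) for the layer $\xi_k^*$. If the second failed, the layer $\xi_k$ at scale $\bar R_k$ would give $\Phi_l^k\ge\min(K_k(\xi_k),\bar R_k^{\beta_k})>T_k$.

*Case 1: some unit of $\{l\}\cup\mathcal N$ has another target unit within $4r$.*

Suppose first that $l$ has another target unit within $8r$. If that unit is a witness of $l$, the witness count gains a factor $m/n$. If it is not, choosing it contributes a factor $O(mr^d)=O(m/n)$.

Otherwise the unit in question belongs to some $\mathcal N_k$ and is more than $8r$ from $l$. Its witnesses and its close target unit are distinct from the witnesses of $l$. Choosing all of them contributes a factor $\lessapprox m\bar R_k^d\xi_k^*\cdot m/n\le m/n$. Either way, Case 1 has probability $\lessapprox mp/n$.

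This probability is also $\lessapprox q_k$ for each $k$:

- If $k$ is inactive, then $1\lessapprox q_k$.
- If $p_k^*<1$, then $q_k\ge p_k\ge mp/n$.
- If $k$ is active and $p_k^*=1$, the layer $\xi_k^*=1$ is always available, so the first part of (A.6) holds. Counting lists of target units, with $m\bar R_k^d\le1$, bounds its probability by $q_k$ up to $n^{C\eta}$.

Thus Case 1 is bounded by the first term of (4.1).

*Case 2: there is no such unit.* Now (A.6) holds for every active $k$, and the units of $\{l\}\cup\mathcal N$ have disjoint sets of witnesses.

Fix the sizes and overlap of the sets $\mathcal N_k$, and the values of $u_l$ and of $(\rho_{lj},u_j)$ for $j\in\mathcal N$. There are polylog many choices. By the witness count, each has probability
$$\lessapprox p\prod_{j\in\mathcal N}c_j,\qquad\text{where }c_j=m\rho_{lj}^du_j.$$
For $j\in\mathcal N_k$ we have $c_j\le(\rho_{lj}/\bar R_k)^d\,(u_j/\xi_k^*)$, and both factors are at most 1. Hence (A.6) gives
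$$\prod_{j\in\mathcal N_k}c_j\lessapprox q_ku_i\quad\text{for every }i\in\mathcal N_k.\tag{A.7}$$
Choose $i_k\in\mathcal N_k\cap J_{\xi_k}$, so that $u_{i_k}\lessapprox p_k$. Then (A.7) bounds the product over $\mathcal N_k$ by $p_kq_k$. If at most one index is active, or if $\mathcal N_1$ and $\mathcal N_2$ are disjoint, we obtain the second term of (4.1).

It remains to treat two active indices with a common unit $j_0\in\mathcal N_1\cap\mathcal N_2$. We claim that $\prod_{\mathcal N}c_j\lessapprox p_kq_{k'}$ for all $k,k'$. If $i_k\in\mathcal N_{k'}$, this is (A.7). Otherwise, applying (A.7) with $i=j_0$ gives
$$\prod_{\mathcal N}c_j\le c_{i_k}\prod_{\mathcal N_{k'}}c_j\lessapprox m\bar R_k^dp_k\cdot q_{k'}u_{j_0}\le p_kq_{k'},$$
because $u_{j_0}\le\xi_k^*$. So $\prod_{\mathcal N}c_j\lessapprox pq$, which yields the third term of (4.1). ∎

For the version of Proposition 3 with all units, use only the base layer and the first two conditions defining $\mathcal S$. Take $\mathcal E=\{l:\phi_l^1\phi_l^2<\delta\}$. Since $nh^d\gtrsim1$, we have $r\le h$, and the first assertion of Lemma 5 gives (4.5). The opening argument of Lemma 6 gives (4.6) with $p$ in place of $P$. This completes the proofs of Proposition 3 and Theorem 2. ∎
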